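\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\tS}{\tau_{\mathrm{SS}}}
\newcommand{\tP}{\tau_{\mathrm P}}
\newcommand{\tE}{\tau_{\mathrm E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Minimal Transfer Times of Non-Resonant Single-Input\\ Quantum Systems, up to a Grothendieck Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

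\begin{document}
\maketitle

\begin{abstract}
We consider $d$-level bilinear quantum systems with one unbounded scalar control, a control operator with simple spectrum, and a connected coupling graph. Ehrenfest's theorem, applied to time-dependent observables that commute with the control, bounds the transfer time from below. We determine how sharp this bound is. Suppose that the spectral gaps of the control operator are rationally independent. Then, for any two pure states and in any dimension, the bound equals the minimal time if the coupling graph is a tree. It is within the complex Grothendieck constant (less than $1.405$) if the graph is bipartite, within the real one (less than $1.783$) if the Hamiltonian is real, and within $O(\log d)$ in general. The bipartite constant and the logarithmic order are optimal. For rationally dependent gaps we find the optimal constant for population transfer; it is finite exactly when the coupled transitions have distinct frequencies. The bound can be computed to any fixed relative accuracy in polynomial time. In contrast, approximating the minimal time within a factor below $4/\pi$ is NP-hard, already on bipartite graphs.
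\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Transfer time for single-input quantum systems}

Let $d\ge2$ and let $A,B$ be skew-Hermitian matrices of order $d$. A unit vector $\psi(t)\in\C^d$ evolves by
\begin{equation}\label{eq:main}
\dot\psi=(A+u(t)B)\psi,\qquad \psi(0)=\psi_0 ,
\end{equation}
where the real control $u$ is locally integrable and otherwise unconstrained. Matrices are written in an orthonormal eigenbasis $(e_j)$ of $B$, so that $B=\diag(ib_1,\dots,ib_d)$. The operator norm is $\|\cdot\|$, and $\preceq$ is the order of Hermitian matrices.

The \emph{coupling graph} $\Gamma$ has vertices $1,\dots,d$, and an edge $\{j,k\}$ whenever $j\ne k$ and $A_{jk}\ne0$. The \emph{frequency} of this edge is $|b_j-b_k|$. The \emph{populations} of $\psi$ form the probability vector $|\psi|^2=(|\psi_j|^2)_j$.

\begin{problem}[Exact state-to-state transfer]
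Find the infimum $\tS(\psi_0,\psi_f)$ of the times $T$ at which a solution of \eqref{eq:main} equals $\psi_f$ up to a global phase. Its supremum over all pairs of states is the time diameter $\tS^{\max}$.
\end{problem}

\begin{problem}[Approximate population transfer]
Given a probability vector $q$, find the infimum $\tP(\psi_0,q)$ of the times $T$ such that $q$ is a limit of populations $|\psi(t)|^2$ of solutions of \eqref{eq:main} with $t\le T$.
\end{problem}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The $b_j$ are distinct and $\Gamma$ is connected.
\end{assumption}

Let $m(B)$ be the supremum of the integers $m$ for which
\[
n\in\mathbb Z^d,\quad \max_j|n_j|\le m,\quad \sum_jn_j=\sum_jn_jb_j=0\qquad\Longrightarrow\qquad n=0 .
\]
We say that $B$ has \emph{independent gaps} if $m(B)=\infty$, that is, if $b_2-b_1,\dots,b_d-b_{d-1}$ are linearly independent over $\mathbb Q$. Almost every $B$ has this property. The condition $m(B)\ge2$ excludes only finitely many hyperplanes of spectra.

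\subsection{Main results}

Chambrion \cite{Cha} estimates $\tS$ from below by Ehrenfest's theorem, and from above by moving populations along a spanning tree. The ratio of these two estimates is unbounded. We replace both by one quantity, defined by linear matrix inequalities.

\subsubsection{Lower bound}

For a real diagonal matrix $O$ and $p\in\R^d$, write $O\cdot p=\sum_jO_{jj}p_j$. The commutator $[O,A]$ is Hermitian and has zero diagonal.

\begin{definition}[Ehrenfest bound]
Let $p,q$ be probability vectors. A \emph{certificate} of duration $T>0$ for $(p,q)$ is a $C^1$ path of real diagonal matrices such that
\begin{equation}\label{eq:cert}
\dot O(t)+[O(t),A]\preceq0\quad(0\le t\le T),\qquad O(T)\cdot q>O(0)\cdot p .
\end{equation}
We denote by $\tE(p,q)$ the supremum of the durations of certificates, with $\sup\emptyset=0$.
\end{definition}

\begin{proposition}\label{prop:lower}
If $p=|\psi_0|^2$ and $q=|\psi_f|^2$, then $\tE(p,q)\le\tP(\psi_0,q)\le\tS(\psi_0,\psi_f)$.
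\end{proposition}

The short proof is in Appendix~\ref{app:lower}. The choice $O(t)=O-t\|[O,A]\|I$ gives \cite[Proposition 4]{Cha}. A more general time dependence is needed already for $d=2$ and $|A_{12}|=1$. Moving a population $\varepsilon$ out of $e_1$ then takes time $\arcsin\sqrt\varepsilon$, while this choice only certifies $\varepsilon$.

\subsubsection{Matching upper bounds}

Let $K_G^{\R}<1.783$ and $K_G^{\C}<1.405$ be the real and complex Grothendieck constants, whose definition is recalled in Section~\ref{sec:indep}.

\begin{theorem}[Independent gaps]\label{thm:main}
Suppose that $B$ has independent gaps. For all states $\psi_0,\psi_f$, with populations $p,q$,
\[
\tE(p,q)\le\tS(\psi_0,\psi_f)\le\kappa\,\tE(p,q),
\]
where one can take
\begin{enumerate}
\item[(i)] $\kappa=1$ if $\Gamma$ is a tree;
\item[(ii)] $\kappa=K_G^{\C}$ if $\Gamma$ is bipartite;
\item[(iii)] $\kappa=K_G^{\R}$ if $iA$ is a real matrix, whatever the graph;
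\item[(iv)] $\kappa=c_1\log\chi(\Gamma)\le c_1\log d$ in all cases, $\chi$ being the chromatic number.
\end{enumerate}
No constant below $K_G^{\C}$ is valid for all bipartite graphs, and none below $c_0\log d$ is valid for all drifts in dimension $d$. Here $c_0,c_1>0$ are universal.
\end{theorem}

The hypothesis of (iii) can be met whenever $iA$ and $iB$ are real in a common orthonormal basis, as for a particle without magnetic field.

When the gaps are rationally dependent, the right constant involves their arithmetic. Let $\mathcal E$ be the set of \emph{correlation matrices}, that is, of complex positive semidefinite matrices with unit diagonal. For a Hermitian matrix $M$ with zero diagonal, put
\[
s(M)=\max_{C\in\mathcal E}\Tr(MC),\qquad
s_B(M)=\sup_{v\in\R}\sum_{j,k}M_{jk}\,e^{i(b_k-b_j)v}.
\]

\begin{definition}
$K(B,\Gamma)$ is the least $K$ such that $s(M)\le K s_B(M)$ for every Hermitian $M$ supported on the edges of $\Gamma$. It is $+\infty$ if there is no such $K$.
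\end{definition}

\begin{theorem}[Arbitrary simple spectrum]\label{thm:general}
The constant $K(B,\Gamma)$ is finite if and only if the edges of $\Gamma$ have pairwise distinct frequencies. In that case, for every state $\psi_0$ with populations $p$ and every $q$,
\begin{equation}\label{eq:general}
\tE(p,q)\le\tP(\psi_0,q)\le K(B,\Gamma)\,\tE(p,q).
\end{equation}
For each $B$ and $\Gamma$, no constant below $K(B,\Gamma)$ is valid for all drifts with coupling graph $\Gamma$.

If $m=m(B)\ge2$, then \eqref{eq:general} also holds with the constant $\kappa/\cos^2\frac{\pi}{m+1}\le4\kappa$, where $\kappa$ is given by any applicable case of Theorem~\ref{thm:main}.
\end{theorem}

On a tree, $K(B,\Gamma)$ is the one-sided Sidon (Fatou--Zygmund) constant of the edge frequencies; see \cite{LR}. For the time diameter, prescribing the phases costs at most a factor two.

\begin{corollary}[Time diameter]\label{cor:diam}
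Let $\tE^{\max}=\max_{j,k}\tE(e_j,e_k)$. If the edges of $\Gamma$ have pairwise distinct frequencies, then
\[
\tE^{\max}\le\tS^{\max}\le2K(B,\Gamma)\,\tE^{\max}.
\]
With independent gaps, $2K(B,\Gamma)$ can be replaced by the constant $\kappa$ of Theorem~\ref{thm:main}.
\end{corollary}

\subsubsection{Computation}

With independent gaps, $\tS$ depends only on $A$ and on the populations $p,q$ (Section~\ref{sec:exact}). In the next two statements these data are rational and written in binary. To approximate $\tS$ within a factor $\kappa$ means to output a number in $[\tS/\kappa,\tS]$.

\begin{theorem}[Algorithm]\label{thm:algo}
The bound $\tE(p,q)$ can be computed with relative error $\eta$ in time polynomial in $1/\eta$ and in the size of the data. Hence, for independent gaps, $\tS$ can be approximated in such a time within $(1+\eta)\kappa$, with $\kappa$ as in Theorem~\ref{thm:main}. On trees this factor is $1+\eta$.
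\end{theorem}

Under standard complexity assumptions, some loss is unavoidable for any efficiently computable estimate.

\begin{theorem}[Hardness]\label{thm:hard}
Suppose that the gaps are independent.
\begin{enumerate}
\item[(i)] On bipartite coupling graphs, it is NP-hard to approximate $\tS$ within any constant factor below $4/\pi$.
\item[(ii)] There is $c>0$ such that no polynomial-time algorithm approximates $\tS$ within $(\log d)^c$ for all drifts and all large $d$, unless NP has quasi-polynomial-time algorithms.
\end{enumerate}
\end{theorem}

The optimality and hardness statements are witnessed by targets close to the source. Our upper bounds do not cover unitary synthesis, nor systems in which two edges share a frequency, such as the truncated rotor of \cite{Cha}.

\subsection{State of the art and comparison with our results}

\subsubsection{Geometric control theory}

Factoring out an unbounded control and convexifying the drift is a standard method \cite{KBG,AC}. On a tree with independent gaps, it leads to a system with one bounded complex control per edge. For such systems, Boscain and Charlot \cite{BC} reduced optimal population transfer to real amplitudes, and the three-level minimum-time problem was solved in \cite{BCC}. Theorem~\ref{thm:main}(i) shows that the problem on a tree is convex in every dimension. In Section~\ref{sec:tree} we show that the maximum principle is then sufficient, as long as no amplitude vanishes.

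\subsubsection{Lower bounds for the control time}

Speed limits based on symmetries of the control operator are developed in \cite{WB} and optimized numerically in \cite{LWB}. Convex relaxations give further certified bounds \cite{ZKPM,NB}. We are not aware of a dimension-independent guarantee on their accuracy. For general control systems, Vinter's duality \cite{Vin} recovers the optimal cost from all smooth subsolutions of the Hamilton--Jacobi equation. Our certificates are the subsolutions that are linear in the populations, so they involve only $d$ functions of time.

\subsubsection{Upper bounds for the control time}

The estimates of \cite{AC,Cha} concern the worst target, and they can be far from the known lower bounds. For the random systems of \cite[Theorem 2]{CM}, the two sides differ by a factor of order $d^{3/2}$. The factor $\cos\frac\pi{m+1}$ in Theorem~\ref{thm:general} comes from Fej\'er's extremal polynomial. It is used in \cite{Cha} for one edge at a time, and here in a Riesz product over all levels.

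The closest idea comes from quantum query complexity. Barnum, Saks and Szegedy \cite{BSS} observed that, given an unlimited auxiliary register, the feasible evolutions of a reduced density matrix form a convex set. Belovs and Yolcu \cite{BY} and Yolcu \cite{Yol} used this to attain the adversary bound approximately, the latter for discrete-time control problems, with a loss $\varepsilon^{-2}$ at error $\varepsilon$. The flows of Section~\ref{sec:flows} are a continuous-time version of that convex set, written as a continuity equation in the manner of \cite{BB}. We also borrow from \cite{BY,Yol} the device of perturbing the endpoints and controlling the error by unitarity. System \eqref{eq:main} has no auxiliary register, and our theorems measure the time that is lost without one.

\subsection{Content of the paper}

Section~\ref{sec:aux} identifies $\tE$ with the value of a convex transport problem. Section~\ref{sec:upper} turns its solutions into controls, and proves Theorems~\ref{thm:main} and~\ref{thm:general} and Corollary~\ref{cor:diam}. Section~\ref{sec:appl} proves Theorems~\ref{thm:algo} and~\ref{thm:hard} and treats extremals on trees. Appendix~\ref{app:lower} contains the lower bounds, and Appendix~\ref{app:flows} some elementary estimates on flows.

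\section{An auxiliary convex problem}\label{sec:aux}

\subsection{Relaxed dynamics}

Let $\mathbb T$ be the unit circle, and let $\mathcal T_B\subset\mathbb T^d$ be the closure of the group $\{(e^{i(s+vb_j)})_j: s,v\in\R\}$. Define the compact convex sets
\[
\mathcal C_B=\conv\{zz^*:z\in\mathcal T_B\}\ \subset\ \mathcal C=\conv\{zz^*:z\in\mathbb T^d\}\ \subset\ \mathcal E .
\]
Then $s_B(M)=\max_{C\in\mathcal C_B}\Tr(MC)$. The $b_j$ being distinct, the Haar average of $zz^*$ over $\mathcal T_B$ is $I$. Thus $I\in\mathcal C_B$ and $s_B(M)\ge0$. If the gaps are independent, Kronecker's theorem gives $\mathcal T_B=\mathbb T^d$ and $\mathcal C_B=\mathcal C$.

For a Hermitian matrix $E$ with zero diagonal,
\begin{equation}\label{eq:l1}
\sum_{j<k}|E_{jk}|\le1\quad\Longrightarrow\quad I+E\in\mathcal C .
\end{equation}
By convexity it suffices to check this for a single pair of entries of modulus one. In that case, lock the relative phase of the two coordinates, and draw all remaining phases uniformly and independently.

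Set $v(t)=\int_0^tu$ and $y=e^{-vB}\psi$. Then $|y|^2=|\psi|^2$ and
\begin{equation}\label{eq:inter}
\dot y=e^{-vB}Ae^{vB}\,y .
\end{equation}
Write $A[C]$ for the matrix with entries $A_{jk}C_{kj}$. The generator in \eqref{eq:inter} is $A[zz^*]$ with $z_j=e^{ivb_j}$, so the closed convex hull of these generators is
\[
\mathcal G=\{A[C]:C\in\mathcal C_B\}.
\]
A \emph{relaxed trajectory} is a solution of $\dot y=\Omega(t)y$ with $\Omega$ measurable and $\mathcal G$-valued.

\begin{lemma}\label{lem:relax}
The propagator at time $T$ of a relaxed trajectory is unitary, and it is a limit of propagators at time $T$ of \eqref{eq:main}.
\end{lemma}

\begin{proof}
The elements of $\mathcal G$ are skew-Hermitian. By the relaxation theorem \cite[Chapter 8]{AS}, the propagator is a limit of propagators of \eqref{eq:inter} with $v$ a step function. A step function is an $L^1$ limit of smooth functions vanishing at $0$ and $T$, and the generator is Lipschitz in $v$. For these smooth functions take $u=\dot v$; then $\psi(T)=y(T)$.
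\end{proof}

\subsection{Exact and approximate transfer}\label{sec:exact}

This subsection follows \cite[Sections 2.5 and 3.5]{Cha}. Since global phases are ignored, we may assume here that $A$ and $B$ are traceless. Let $\mathcal A_T\subset SU(d)$ be the set of propagators of \eqref{eq:main} at times at most $T$, and let $E_{jk}$ denote the matrix units.

Suppose that the edges have distinct frequencies. Real polynomials in $\mathrm{ad}_B$, applied to $A$, then produce every matrix $\zeta E_{jk}-\bar\zeta E_{kj}$ with $\zeta\in\C$ and $\{j,k\}$ an edge. These generate $\mathfrak{su}(d)$, because $\Gamma$ is connected. Krener's theorem \cite[Chapter 8]{AS} therefore gives
\begin{equation}\label{eq:krener}
I\in\overline{\operatorname{int}\mathcal A_\varepsilon}\qquad\text{for every }\varepsilon>0 .
\end{equation}

\begin{lemma}\label{lem:exact}
If the gaps are independent, then $\tS(\psi_0,\psi_f)=\tP(\psi_0,|\psi_f|^2)$. This time depends only on $A$, $|\psi_0|^2$ and $|\psi_f|^2$.
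\end{lemma}

\begin{proof}
For every $\varepsilon>0$, the set $\overline{\mathcal A_\varepsilon}$ contains $\overline{e^{\R B}}$, which is the diagonal subgroup of $SU(d)$. Let $A_D$ be the diagonal part of $A$. By \eqref{eq:l1}, $A_D+\zeta E_{jk}-\bar\zeta E_{kj}\in\mathcal G$ for $|\zeta|\le|A_{jk}|$. Cancelling $A_D$ by Trotter's formula, we get $\exp(t(\zeta E_{jk}-\bar\zeta E_{kj}))\in\overline{\mathcal A_\varepsilon}$ for $0\le t<\varepsilon$. These generators form a symmetric bracket-generating family. By the Rashevskii--Chow theorem, $\overline{\mathcal A_\varepsilon}$ is a neighbourhood of $I$.

By \eqref{eq:krener}, choose a non-empty open set $W\subset\mathcal A_\varepsilon$ close to $I$. For $X$ close to $I$, the open set $W^{-1}X$ lies in $\overline{\mathcal A_\varepsilon}$, so it meets $\mathcal A_\varepsilon$. Hence $\mathcal A_{2\varepsilon}$ is a neighbourhood of $I$.

Now let $T>\tP(\psi_0,|\psi_f|^2)$. We approach the target populations in time at most $T$, approach the target phases in time $\varepsilon$, and remove the remaining error in time $2\varepsilon$. This proves $\tS\le\tP$, and the reverse inequality is clear. Finally, $\mathcal G=\{A[C]:C\in\mathcal C\}$ does not depend on $B$ and is invariant under conjugation by diagonal unitaries. With Lemma~\ref{lem:relax}, this gives the last assertion.
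\end{proof}

\subsection{Flows and duality}\label{sec:flows}

For a Hermitian matrix $\rho$, let $J(\rho)\in\R^d$ be the diagonal of $[A,\rho]$. Thus
\begin{equation}\label{eq:J}
J(\rho)_j=2\sum_{k\ne j}\re(A_{jk}\rho_{kj}),\qquad O\cdot J(\rho)=\Tr([O,A]\rho).
\end{equation}
The vector $J(\rho)$ has sum zero and does not depend on the diagonal of $\rho$.

\begin{definition}[Flow]
A \emph{flow} of duration $T$ from $p$ to $q$ is a measurable path $\rho(t)\succeq0$, $0\le t\le T$, whose populations $P(t)=p+\int_0^tJ(\rho)$ satisfy $P(T)=q$ and $\diag\rho(t)=P(t)$ for almost every $t$.
\end{definition}

In a flow, the off-diagonal entries of the density matrix may be chosen afresh at every instant, subject only to positivity. Flows of equal duration can be averaged, and flows can be concatenated. A flow can also be prolonged by \emph{waiting}, that is, by keeping $\rho$ diagonal.

\begin{proposition}[Duality]\label{prop:dual}
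For $T>0$, there is a flow of duration $T$ from $p$ to $q$ if and only if there is no certificate of duration $T$. Hence $\tE(p,q)$ is the infimum of the durations of flows from $p$ to $q$, and $\tE$ satisfies the triangle inequality.
\end{proposition}

\begin{proof}
Let $\mathcal D$ be the set of measurable paths of density matrices on $[0,T]$. It is convex and weak-$*$ compact in $L^\infty$. For $\rho\in\mathcal D$ and a real diagonal $C^1$ path $O$, put
\[
L(O,\rho)=O(T)\cdot q-O(0)\cdot p-\int_0^T\Tr\big((\dot O+[O,A])\rho\big)\,dt .
\]
With $P(t)=p+\int_0^tJ(\rho)$, an integration by parts gives
\[
L(O,\rho)=O(T)\cdot(q-P(T))-\int_0^T\dot O\cdot(\diag\rho-P)\,dt .
\]
So $\rho$ is a flow exactly when $L(O,\rho)=0$ for all $O$. A certificate makes $L$ positive on $\mathcal D$, and therefore excludes flows.

Suppose conversely that there is no flow. Then the open sets $\{\rho:L(O,\rho)>0\}$ cover $\mathcal D$, and finitely many paths $O_1,\dots,O_n$ suffice. The image of $\mathcal D$ under $\rho\mapsto(L(O_i,\rho))_i$ is compact, convex and disjoint from $(-\infty,0]^n$. Separating these two sets gives a nonnegative combination $O$ of the $O_i$ with $L(O,\cdot)>0$ on $\mathcal D$.

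Let $\ell(t)$ be the largest eigenvalue of $\dot O+[O,A]$, and take for $\rho(t)$ the normalized projector on its eigenspace. We obtain $O(T)\cdot q-O(0)\cdot p>\int_0^T\ell$. Since $\ell$ is continuous, $O(t)-(\int_0^t\ell)I$ is a certificate. The last assertions follow by waiting and by concatenation.
\end{proof}

\section{Constructive upper bounds via rounding of flows}\label{sec:upper}

\subsection{From a flow to a trajectory}

A pure state cannot reproduce the density matrices of a flow. It only has to reproduce their populations, and it may do so more slowly. Real and imaginary parts of matrices are taken entrywise below.

\begin{definition}
A matrix $C\in\mathcal E$ is \emph{$\kappa$-admissible} if there is a matrix $\Omega$ such that
\begin{equation}\label{eq:adm}
\kappa\re\Omega=\re A[C],\qquad D\Omega D^{-1}\in\mathcal G\ \text{ for every diagonal unitary }D .
\end{equation}
\end{definition}

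\begin{lemma}\label{lem:lift}
Let $\rho$ be a flow of duration $T$ from $p$ to $q$, whose populations $P_j$ are positive on $[0,T]$. Put $r_j=\sqrt{P_j}$ and $C_{jk}=\rho_{jk}/(r_jr_k)$. Suppose that $C(t)$ is $\kappa$-admissible for almost every $t$. Then some relaxed trajectory of duration $\kappa T$ starts with populations $p$ and ends with populations $q$. Its phases can be prescribed at either one of the two ends.
\end{lemma}

\begin{proof}
The pairs $(C,\Omega)$ satisfying \eqref{eq:adm} form a compact set, so we can select $\Omega(t)$ measurably. By \eqref{eq:J},
\[
\dot r=(\re A[C])\,r=\kappa(\re\Omega)\,r .
\]
Define angles by
\[
\dot\theta_j=\kappa\sum_k\im(\Omega_{jk})\,\frac{r_k}{r_j}.
\]
The right-hand side is bounded and does not involve $\theta$, so either $\theta(0)$ or $\theta(T)$ can be prescribed. With $D=\diag(e^{i\theta_j})$ and $y=Dr$, we find
\[
\dot y=\kappa D(\re\Omega+i\im\Omega)\,r=\kappa\,(D\Omega D^{-1})\,y .
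\]
Thus $t\mapsto y(t/\kappa)$ is the required trajectory.
\end{proof}

\begin{proposition}\label{prop:round}
If every $C\in\mathcal E$ is $\kappa$-admissible, then $\tP(\psi_0,q)\le\kappa\,\tE(|\psi_0|^2,q)$ for all $\psi_0$ and $q$.
\end{proposition}

\begin{proof}
Let $T>\tE(|\psi_0|^2,q)$, and let $\rho$ be a flow of duration $T$ from $|\psi_0|^2$ to $q$. Apply Lemma~\ref{lem:lift} to the flow $(1-\varepsilon)\rho+\varepsilon I/d$, with the phases of $\psi_0$ at time zero. As $\varepsilon\to0$, the initial state tends to $\psi_0$ and the final populations tend to $q$. The propagators are unitary, so the same holds when they are applied to $\psi_0$ itself. Lemma~\ref{lem:relax} gives $\tP\le\kappa T$.
\end{proof}

\subsection{The optimal constant}\label{sec:opt}

We now prove Theorem~\ref{thm:general}, except for its last sentence, which is treated in Section~\ref{sec:degenerate}.

\paragraph{Step 1: finiteness.}
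Suppose that the frequencies are distinct, and let $M\ne0$ be supported on the edges. The trigonometric polynomial defining $s_B(M)$ is non-zero and has mean zero, so $s_B(M)>0$. By continuity and homogeneity, $K(B,\Gamma)$ is finite.

If two edges share a frequency, we can choose $M\ne0$ on these two edges so that the polynomial vanishes identically. Since $s(M)>0$ by \eqref{eq:l1}, the constant is infinite.

\paragraph{Step 2: the upper bound.}
Let $K=K(B,\Gamma)<\infty$. The inequality $s\le Ks_B$ compares the support functions of the projections of $\mathcal E$ and $K\mathcal C_B$ on the edge entries. So, for each $C\in\mathcal E$, some $C'\in\mathcal C_B$ agrees with $C/K$ on all edges. It follows that
\[
\Omega_C:=A\big[K^{-1}C+(1-K^{-1})I\big]=A[C']\in\mathcal G .
\]
The diagonal of $A$ is imaginary, so $K\re\Omega_C=\re A[C]$. For a diagonal unitary $D$ we have $D^{-1}CD\in\mathcal E$ and $D\Omega_CD^{-1}=\Omega_{D^{-1}CD}\in\mathcal G$. Hence every $C\in\mathcal E$ is $K$-admissible. Propositions~\ref{prop:lower} and~\ref{prop:round} give \eqref{eq:general}.

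\paragraph{Step 3: optimality.}
Let $0<\kappa<K(B,\Gamma)$, and choose $M$ supported on the edges with $s(M)>\kappa s_B(M)$. After a small perturbation, $M$ is non-zero on every edge. Define
\[
O=\diag(1,\dots,d),\qquad A_{jk}=\frac{M_{jk}}{j-k}\quad(j\ne k),\qquad A_{jj}=0 .
\]
Then $A$ is skew-Hermitian, its coupling graph is $\Gamma$, and $[O,A]=M$.

Let $\psi_0=d^{-1/2}(1,\dots,1)$ and $p=|\psi_0|^2$. Choose $C\in\mathcal E$ with $\Tr(MC)=s(M)$, and set $w=J(C)/d$. For small $h>0$, put $q=p+hw$ and $a=1-hd\|w\|_\infty$. The path
\[
\rho(t)=\frac ad\,C+\diag\big((1-a)p+atw\big),\qquad0\le t\le h/a,
\]
is a flow from $p$ to $q$, because both terms are positive semidefinite. Thus $\tE(p,q)\le h+O(h^2)$.

On the other hand $d\,O\cdot(q-p)=h\,s(M)$, so Lemma~\ref{lem:short} gives
\[
h\,s(M)\le s_B(M)\,\tP+d\|A\|\|M\|\,\tP^2 .
\]
If $\tP\le\kappa\tE$ held for all small $h$, we would get $s(M)\le\kappa s_B(M)$, a contradiction. \qed

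\subsection{Independent gaps and Grothendieck's inequality}\label{sec:indep}

We use two known results.

\emph{Grothendieck's inequality} \cite{Pis}. Let $\mathbb F=\R$ or $\C$. There is a least constant $K_G^{\mathbb F}$ such that, for every matrix $N$ over $\mathbb F$ and all unit vectors $X_j,Y_k$ of a Hilbert space over $\mathbb F$,
\begin{equation}\label{eq:GT}
\Big|\sum_{j,k}N_{jk}\langle X_j,Y_k\rangle\Big|\le K_G^{\mathbb F}\max\Big\{\Big|\sum_{j,k}N_{jk}\bar x_jy_k\Big|:\ x_j,y_k\in\mathbb F,\ |x_j|=|y_k|=1\Big\}.
\end{equation}
One has $K_G^{\R}<1.783$ \cite{Kri} and $K_G^{\C}<1.405$ \cite{Haa}.

\emph{Quadratic forms on graphs} \cite{AMMN}. Let $K_{\R}(G)$ be the least constant such that, for all real weights on the edges of a graph $G$ and all real unit vectors $X_j$,
\[
\sum_{\{j,k\}}N_{jk}\langle X_j,X_k\rangle\le K_{\R}(G)\max_{x_j=\pm1}\sum_{\{j,k\}}N_{jk}x_jx_k .
\]
Then $K_{\R}(G)=O(\log\chi(G))$, and $K_{\R}$ is of order $\log d$ for the complete graph on $d$ vertices. Both sums are affine in each variable. Their maxima are therefore unchanged if we allow $\|X_j\|\le1$ and $|x_j|\le1$.

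\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:exact} we may replace $\tS$ by $\tP$. Here $s_B(M)=\max_{z\in\mathbb T^d}z^*Mz$, so $K(B,\Gamma)$ depends only on $\Gamma$; we denote it by $K(\Gamma)$. Also, $s(M)$ is the maximum of $\sum M_{jk}\langle V_j,V_k\rangle$ over complex unit vectors. By Section~\ref{sec:opt}, all assertions except (iii) reduce to estimates of $K(\Gamma)$.

(i) On a tree, the relative phases along the edges can be chosen independently. Hence $s_B(M)=\sum_{j,k}|M_{jk}|\ge s(M)$, and $K(\Gamma)=1$.

(ii) On a bipartite graph, $M=\left(\begin{smallmatrix}0&N\\N^*&0\end{smallmatrix}\right)$, and the inequality $s(M)\le K_G^{\C}s_B(M)$ is \eqref{eq:GT} for $\mathbb F=\C$. Complete bipartite graphs allow every $N$, so the supremum of $K(\Gamma)$ over bipartite graphs is $K_G^{\C}$.

(iv) Write $z=x+iy$. Then $z^*Mz$ is a real quadratic form $Q(x,y)$ in $2d$ variables, without terms in $x_j^2$, $y_j^2$ or $x_jy_j$. Its graph $G$ has chromatic number at most $\chi(\Gamma)$. The sum $\sum M_{jk}\langle V_j,V_k\rangle$ is the vector version of $Q$, evaluated at $(\re V_j,\im V_j)$. If $x$ and $y$ are sign vectors, then $(x+iy)/\sqrt2\in\mathbb T^d$. Therefore $s(M)\le2K_{\R}(G)s_B(M)$.

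Conversely, for real $M$ we have $z^*Mz=x^TMx+y^TMy$, which is at most twice the maximum over sign vectors. Hence $K(\Gamma)\ge K_{\R}(\Gamma)/2$. The complete graph gives the lower bound $c_0\log d$.

(iii) Write $A=-iH$ with $H$ real, so that $\re A[C]_{jk}=H_{jk}\im C_{kj}$. Only the imaginary part of $C$ has to be reproduced. Let $C_{jk}=\langle V_j,V_k\rangle$, the product being antilinear in the first variable. Then $\im C_{jk}=\re\langle iV_j,V_k\rangle$ is a real inner product of unit vectors. By \eqref{eq:GT} and separation, there are random sign vectors $\sigma,\sigma'$ with
\[
\mathbb E[\sigma_j\sigma'_k]=\frac{\im C_{jk}}{K_G^{\R}}\qquad\text{for all }j,k.
\]
Put $z=(\sigma'+i\sigma)/\sqrt2\in\mathbb T^d$ and $C'=\mathbb E[zz^*]\in\mathcal C$. Since $\im C$ is antisymmetric,
\begin{equation}\label{eq:imag}
\im C'_{jk}=\tfrac12\,\mathbb E[\sigma_j\sigma'_k-\sigma_k\sigma'_j]=\frac{\im C_{jk}}{K_G^{\R}} .
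\end{equation}
The set $\mathcal C=\mathcal C_B$ is invariant under diagonal unitary conjugation. So $\Omega=A[C']$ satisfies \eqref{eq:adm} with $\kappa=K_G^{\R}$, and Proposition~\ref{prop:round} applies.
\end{proof}

\subsection{Rationally dependent gaps}\label{sec:degenerate}

\begin{proof}[End of the proof of Theorem~\ref{thm:general}]
We may assume that $2\le m=m(B)<\infty$. Put $\gamma=\cos\frac\pi{m+1}$, and consider Fej\'er's polynomial on $\mathbb T$,
\[
F(\xi)=\Big|\sum_{l=1}^{m}a_l\,\xi^l\Big|^2,\qquad a_l=\sqrt{\frac2{m+1}}\,\sin\frac{l\pi}{m+1}.
\]
It is nonnegative, of degree $m-1$ and of mean $\sum a_l^2=1$. Its Fourier coefficients of order $\pm1$ equal $\gamma$, because $a_{l-1}+a_{l+1}=2\gamma a_l$ and $a_0=a_{m+1}=0$.

Fix $w\in\mathbb T^d$, and weight the Haar measure of $\mathcal T_B$ by $\prod_jF(z_j\bar w_j)$. This density, and its products with $z_j\bar z_k$, contain only monomials $z^n$ with $\max|n_j|\le m$. By the definition of $m(B)$, these monomials have the same integrals over $\mathcal T_B$ as over $\mathbb T^d$. We thus obtain a probability measure on $\mathcal T_B$ with $\mathbb E[z_j\bar z_k]=\gamma^2w_j\bar w_k$ for $j\ne k$. By convexity,
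\[
\gamma^2C'+(1-\gamma^2)I\in\mathcal C_B\qquad\text{for every }C'\in\mathcal C .
\]
Hence $K(B,\Gamma)\le K(\Gamma)/\gamma^2$, which settles cases (i), (ii) and (iv). In case (iii), take $C'$ from \eqref{eq:imag}. Then $\Omega=A[\gamma^2C'+(1-\gamma^2)I]$ satisfies \eqref{eq:adm} with $\kappa=K_G^{\R}/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
The lower bound is Proposition~\ref{prop:lower}. Let $T>\tE^{\max}$. Averaging flows of duration $T$ from $e_j$ to $e_k$, with weights $p_jq_k$, gives a flow from $p$ to $q$. So $\tE(p,q)\le\tE^{\max}$ for all $p,q$, and the case of independent gaps follows from Theorem~\ref{thm:main}.

In general, let $K=K(B,\Gamma)$. By \eqref{eq:general}, any $\psi_0$ can be brought arbitrarily close to $e_1$, up to a phase, in time at most $KT$. Next, repeat the proof of Proposition~\ref{prop:round} for a flow from $e_1$ to $|\psi_f|^2$, prescribing the phases of $\psi_f$ at the final time. Whatever the initial phases are, the initial state approaches $e_1$ up to a global phase. So the states reachable from $\psi_0$ in time at most $2KT$ are dense in the projective space. By \eqref{eq:krener}, the states from which $\psi_f$ is reached exactly in time at most $\varepsilon$ contain an open set. Hence $\tS(\psi_0,\psi_f)\le2KT+\varepsilon$.
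\end{proof}

\section{Application: computing the transfer time}\label{sec:appl}

\subsection{A finite semidefinite program}

A time step of order $1/\|A\|$ would not give a polynomial algorithm, since $\|A\|\tE$ can be exponentially large in the size of the data. Convexity allows us to smooth a flow in time, and this removes the dependence on $A$.

For $T>0$ and an integer $N\ge1$, let $V_N(T)$ be the minimum of $\|p^0-p\|_1+\|p^N-q\|_1$ over probability vectors $p^0,\dots,p^N$ and matrices $\sigma^1,\dots,\sigma^N\succeq0$ such that
\begin{equation}\label{eq:sdp}
p^k-p^{k-1}=\frac TN\,J(\sigma^k),\qquad\diag\sigma^k\le p^{k-1},\qquad\diag\sigma^k\le p^k ,
\end{equation}
the inequalities being componentwise.

\begin{proposition}\label{prop:sdp}
Every solution of \eqref{eq:sdp} satisfies $\tE(p^0,p^N)\le T$. Conversely, if $0<\eta<1$ and $\tE(p,q)<(1-\eta)T$, then
\[
V_N(T)\le2e^{-N\eta^2/8},
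\]
whatever the dimension and the drift.
\end{proposition}

\begin{proof}
For the first assertion, let $P(t)$ interpolate the $p^k$ linearly, with step $T/N$. The path equal to $\sigma^k+\diag(P(t)-\diag\sigma^k)$ on the $k$-th interval is a flow.

For the second, take a flow $\rho$ from $p$ to $q$ on $[0,T_0]$, where $T_0=(1-\eta)T$. Extend it to $\R$ by waiting on both sides. Put $b=\eta T/4$ and $T_1=T_0+2b=(1-\eta/2)T$, and define $a>0$ by $e^{T_1/(Na)}=T/T_1$. Then $1/a\ge N\eta/(2T)$.

Let $\tilde\rho$ be the convolution of $\rho$ with the kernel $e^{-|t|/a}/(2a)$, and let $\tilde P=\diag\tilde\rho$. Linearity and the form of the kernel give
\[
\tilde P'=J(\tilde\rho),\qquad\tilde P_j(t)\le e^{|t-s|/a}\,\tilde P_j(s).
\]
Set $t_k=-b+kT_1/N$, $p^k=\tilde P(t_k)$ and $\sigma^k=\frac NT\int_{t_{k-1}}^{t_k}\tilde\rho$. The equality in \eqref{eq:sdp} holds. For $l\in\{k-1,k\}$,
\[
\diag\sigma^k\le\frac{T_1}T\,e^{T_1/(Na)}\,p^l=p^l .
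\]
The kernel centred at $-b$ gives mass $\frac12e^{-b/a}$ to positive times. Hence $\|p^0-p\|_1\le e^{-b/a}\le e^{-N\eta^2/8}$. The same estimate holds at the other end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We may assume $p\ne q$ and $\eta\le1/2$. Let $g$ be the least modulus of $A$ on an edge. By Lemma~\ref{lem:apriori}, $\tE(p,q)$ lies between $T_-=\|p-q\|_1/(2\|A\|)$ and $T_+=\pi d/g$. The logarithms of these two numbers are polynomially bounded.

Given $T\in[T_-/4,4T_+]$, choose $\varepsilon\le2^{-d}$ with $4d^2\varepsilon^{1/(2d)}\le\eta gT$ and with $\log(1/\varepsilon)$ polynomially bounded. Take $N=\lceil8\eta^{-2}\log(8/\varepsilon)\rceil$.

Eliminate $p^1,\dots,p^N$ from \eqref{eq:sdp}. In the remaining variables, subject to $\sum_jp^0_j=1$, the feasible set has radius at most $\sqrt{N+1}$. It contains the Euclidean ball of radius $1/(4d(1+T\|A\|))$ around the point $p^0_j=1/d$, $\sigma^k=I/(2d)$. The ellipsoid method \cite{GLS} therefore computes $V_N(T)$ within $\varepsilon/4$ in polynomial time. There are two outcomes.
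\begin{itemize}
\item The computed value is at most $\varepsilon/2$. Then $V_N(T)\le\varepsilon$. Proposition~\ref{prop:sdp}, Lemma~\ref{lem:apriori} and the triangle inequality give $\tE(p,q)\le(1+\eta)T$.
\item The computed value exceeds $\varepsilon/2$. Then $V_N(T)>\varepsilon/4\ge2e^{-N\eta^2/8}$, so $\tE(p,q)\ge(1-\eta)T$.
\end{itemize}
Running this test on a geometric grid of ratio $1+\eta$ determines $\tE$ with relative error $O(\eta)$.
\end{proof}

\subsection{Hardness of approximation}

For a Hermitian matrix $N$ of order $n$, put $\nu(N)=\max_{x\in\mathbb T^n}x^*Nx$. We use two known results.
\begin{enumerate}
\item[(a)] For positive semidefinite $N$, it is NP-hard to approximate $\nu(N)$ within any constant factor below $4/\pi$. This is the complex little Grothendieck problem \cite{BRS}.
\item[(b)] For real symmetric $N$ with zero diagonal, and for some $c'>0$, the maximum of $x^TNx$ over sign vectors cannot be approximated within $(\log n)^{c'}$ in polynomial time, unless NP has quasi-polynomial-time algorithms \cite{ABHKS}. As in Section~\ref{sec:indep}, this maximum lies between $\nu(N)/2$ and $\nu(N)$.
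\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a rational $\eta\in(0,1/2]$. Let $N\ne0$ be of type (a) or (b), scaled so that the largest modulus of its entries lies in $[1,2]$. In both cases $\nu=\nu(N)\ge1$.

\emph{Step 1: the system.} Take $L=2$ in case (a), and $L=1+\lceil(2n^2+1)/\eta\rceil$ in case (b). The levels are the pairs $(j,l)$ with $0\le j\le n$ and $1\le l\le L$, so $d=(n+1)L$. We call $l$ the layer and $(0,l)$ its hub. With $\Lambda=3d^2/\eta$, the entries of the drift are
\[
A_{(j,l),(k,l')}=\frac{N_{jk}}{l-l'}\quad(j,k\ge1,\ l\ne l'),\qquad
A_{(0,l),(j,l)}=-A_{(j,l),(0,l)}=\Lambda\quad(j\ge1),
\]
and zero elsewhere. The coupling graph is connected, and it is bipartite when $L=2$.

Let $O$ be equal to $l$ on layer $l$, and put $M=[O,A]$. Let $w\in\R^d$ vanish outside the hubs, with $w_{(0,l)}=\sum_{l'\ne l}1/(l-l')$. Its sum is zero, and $O\cdot w=S/2$ with $S=L(L-1)$. The source $p$ is uniform and the target is $q=p+hw$. Here $h>0$ is a rational number of polynomial size with
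\[
h\le\frac1{2d^2},\qquad hd^2\|A\|\|M\|\le\eta .
\]
Let $\tau$ be the transfer time. We shall prove
\begin{equation}\label{eq:red}
(1-\eta)\nu\le\frac{hd}{2\tau}\le(1+2\eta)\nu .
\end{equation}
Since $\eta$ is arbitrary and $d$ is polynomial in $n$, both assertions then follow from (a) and (b).

\emph{Step 2: a fast transfer.} Let $x\in\mathbb T^n$ attain $\nu$. Let $z\in\C^d$ equal $x$ on each layer and vanish on the hubs, and put $\rho_0=(1-\eta)zz^*/d$. By \eqref{eq:J}, the entries of $J(\rho_0)$ have modulus at most $4$. Their sum over layer $l$ is $\beta w_{(0,l)}$, where $\beta=2(1-\eta)\nu/d$.

We send this flux to the hubs. There is a Hermitian $\rho_1$, supported on the edges at the hubs and with entries of modulus at most $2/\Lambda$, such that $J(\rho_0+\rho_1)=\beta w$. For $0\le t\le h/\beta$, let $\rho(t)$ have diagonal $p+t\beta w$ and the off-diagonal entries of $\rho_0+\rho_1$. The populations stay at least $1/(2d)$ on the hubs and equal $1/d$ elsewhere. The normalized matrix of Lemma~\ref{lem:lift} is thus
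\[
C=(1-\eta)C_0+\eta(I+E).
\]
Here $C_0\in\mathcal C$ is obtained by completing $z$ with independent uniform phases on the hubs. The matrix $E$ is supported on at most $d$ edges, with entries of modulus at most $3d/(\eta\Lambda)=1/d$. By \eqref{eq:l1}, $C\in\mathcal C$. So $\rho$ is a flow, and $C$ is $1$-admissible with $\Omega=A[C]$. Lemmas~\ref{lem:relax}, \ref{lem:exact} and~\ref{lem:lift} give $\tau\le h/\beta$. This is the left inequality in \eqref{eq:red}, and it implies $\tau\le hd$.

\emph{Step 3: no faster transfer.} Let $z\in\mathbb T^d$ restrict to $x_l\in\mathbb T^n$ on layer $l$, hubs excluded. Then $z^*Mz=\sum_{l\ne l'}x_l^*Nx_{l'}$.

In case (a), this is at most $2\nu=S\nu$, by the Cauchy--Schwarz inequality. In case (b), let $\xi$ be the average of the $x_l$. The form $x^*Nx$ is real-affine in each coordinate, so $\xi^*N\xi\le\nu$. Therefore
\[
z^*Mz=L^2\xi^*N\xi-\sum_lx_l^*Nx_l\le L^2\nu+2n^2L\le(1+\eta)S\nu .
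\]
In both cases $s_B(M)\le(1+\eta)S\nu$. Lemma~\ref{lem:short} and the bound $\tau\le hd$ now give
\[
\frac{hdS}2\le(1+\eta)S\nu\,\tau+\eta\,\tau\le(1+2\eta)S\nu\,\tau ,
\]
which is the right inequality in \eqref{eq:red}.
\end{proof}

\subsection{Global optimality of extremals on trees}\label{sec:tree}

Let $\Gamma$ be a tree and let the gaps be independent. Drawing the relative phases of the edges independently shows that any edge entries of modulus at most one extend to a matrix of $\mathcal C$. Hence every solution of
\begin{equation}\label{eq:real}
\dot r=R(t)r,\qquad R\ \text{real antisymmetric},\qquad|R_{jk}|\le|A_{jk}|,
\end{equation}
on the real unit sphere gives a flow with populations $r^2=(r_j^2)_j$. So does its time reversal.

An \emph{extremal} is a solution $r$ of \eqref{eq:real} together with a real solution $\lambda$ of $\dot\lambda=R\lambda$, not parallel to $r$, such that $R(t)$ maximizes $\lambda^TRr$ for almost every $t$.

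\begin{corollary}\label{cor:pmp}
If an extremal satisfies $r_j(t)>0$ for all $j$ and all $0<t<T$, then $\tS(r(0),r(T))=T$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), $\tS=\tE\le T$. For the converse, put $f_j=\lambda_j/r_j$, $O=\diag(f_j)$ and $\mu_{jk}=|A_{jk}||f_j-f_k|$. We have
\[
\lambda^TRr=\sum_{j<k}R_{jk}(f_j-f_k)r_jr_k ,
\]
so the maximum condition reads $R_{jk}(f_j-f_k)=\mu_{jk}$. It follows that $\dot f_j=-\sum_k\mu_{jk}r_k/r_j$. In particular $O$ is $C^1$ on $(0,T)$, and for every $x\in\C^d$,
\[
x^*(\dot O+[O,A])x\le\sum_{j<k}\mu_{jk}\Big(2|x_j||x_k|-\frac{r_k}{r_j}|x_j|^2-\frac{r_j}{r_k}|x_k|^2\Big)\le0 .
\]
The quantity $O(t)\cdot r(t)^2=\lambda^Tr$ is constant. At each time some $\mu_{jk}$ is positive, so $O(t)\cdot r(T-\varepsilon)^2$ is strictly decreasing in $t$. The restriction of $O$ to $[\varepsilon,T']$, for any $T'<T-\varepsilon$, is therefore a certificate for the pair $(r(\varepsilon)^2,r(T-\varepsilon)^2)$. So $\tE\ge T-2\varepsilon$ for this pair. Running the two end arcs backwards and using the triangle inequality, we get $\tE(r(0)^2,r(T)^2)\ge T-4\varepsilon$.
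\end{proof}

\paragraph{Example.}
Consider the chain of \cite{CDEL}, with $|A_{j,j+1}|=\sqrt{j(d-j)}$, and take $R_{j+1,j}=|A_{j,j+1}|$. The solution starting from $e_1$ is
\[
r_j(t)=\binom{d-1}{j-1}^{1/2}\sin^{j-1}t\,\cos^{d-j}t .
\]
With $\lambda=\dot r$, the numbers $f_j=(j-1)\cot t-(d-j)\tan t$ increase with $j$ on $(0,\pi/2)$, so the maximum condition holds. Hence $\tS(e_1,e_d)=\pi/2$ in every dimension.

\appendix

\section{Lower bounds}\label{app:lower}

A diagonal matrix commutes with $B$. Along any solution of \eqref{eq:main}, Ehrenfest's identity therefore reads
\begin{equation}\label{eq:ehr}
\frac d{dt}\langle\psi,O\psi\rangle=\langle\psi,(\dot O+[O,A])\psi\rangle .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $O$ be a certificate of duration $T$. The diagonal of the matrix inequality in \eqref{eq:cert} shows that each $O_{jj}$ is non-increasing. With \eqref{eq:ehr} this gives, for $t\le T$,
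\[
O(T)\cdot|\psi(t)|^2\le O(t)\cdot|\psi(t)|^2\le O(0)\cdot p<O(T)\cdot q .
\]
So the populations reached up to time $T$ lie in a closed half-space that misses $q$, and $\tP\ge T$. The inequality $\tP\le\tS$ follows from the definitions.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\psi_0=d^{-1/2}(1,\dots,1)$ and $p=|\psi_0|^2$. Let $O$ be a constant real diagonal matrix, and put $M=[O,A]$. If $\tau=\tP(\psi_0,q)$ is finite, then
\[
d\;O\cdot(q-p)\le s_B(M)\,\tau+d\|A\|\|M\|\,\tau^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inter}, $\|\psi(t)-e^{v(t)B}\psi_0\|\le t\|A\|$. Moreover $\langle e^{vB}\psi_0,Me^{vB}\psi_0\rangle\le s_B(M)/d$ for all $v$. The derivative in \eqref{eq:ehr} is thus at most $s_B(M)/d+2t\|A\|\|M\|$, a nonnegative quantity. Integrate, and pass to the limit along controls that approach $q$.
\end{proof}

\section{Elementary estimates on flows}\label{app:flows}

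\begin{lemma}\label{lem:apriori}
Let $g$ be the least modulus of $A$ on an edge, and let $\varepsilon=\|p-q\|_1$. Then
\[
\frac\varepsilon{2\|A\|}\le\tE(p,q)\le\frac{\pi d}g .
\]
If $\varepsilon\le2^{-d}$, then also $\tE(p,q)\le2d^2\varepsilon^{1/(2d)}/g$.
\end{lemma}

\begin{proof}
The norm $\|J(\rho)\|_1$ is at most the trace norm of $[A,\rho]$, hence at most $2\|A\|$. This gives the lower bound.

Let $\{j,k\}$ be an edge, and consider a mass $x$ at $j$ while the rest of the population waits. Use the matrix $x\,\xi\xi^*$, where $\xi=\cos(|A_{jk}|t)\,e_j+e^{i\phi}\sin(|A_{jk}|t)\,e_k$. For a suitable $\phi$ this is a flow. It moves a fraction $s^2$ of the mass to $k$ in time at most $\pi s/(2g)$. Changing the sign of the off-diagonal entries reverses the move. With $2(d-1)$ such moves along a spanning tree, we can gather $p$ at one vertex and then distribute it as $q$. This gives the bound $\pi d/g$.

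Now let $0<\varepsilon\le2^{-d}$ and $s=\varepsilon^{1/(2d)}$, so that $s^2\le1/2$. The common part $\min(p,q)$ has mass at least $1/(2d)$ at some vertex. Spread this mass outwards along a spanning tree by $d-1$ moves of fraction $s^2$. Every vertex then holds a part of it of size at least $\mu=s^{2d-2}/(2d)$.

Keeping this background fixed, move $p-\min(p,q)$ linearly to $q-\min(p,q)$. The net mass crossing each tree edge is at most $\varepsilon/2$. Off-diagonal entries of modulus at most $\mu/d$ keep $\rho$ positive semidefinite, by diagonal dominance. They produce any flux of modulus up to $2g\mu/d$ on each edge. This step thus takes time at most $\varepsilon d/(4g\mu)=d^2s^2/(2g)$.

Finally, undo the spreading. The total duration is at most $\pi(d-1)s/g+d^2s^2/(2g)\le2d^2s/g$.
\end{proof}

\end{document}
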